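# Backpropagating through Skyformer: Nyström Gradient Bounds without Condition Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient attention models are trained by differentiating an approximation, while their guarantees usually cover only its value. The gap matters for Skyformer, which inverts a Gaussian kernel matrix of $d$ trainable landmarks, because this matrix can be super-polynomially ill-conditioned. In this work, we show that Skyformer nevertheless approximates the gradient of kernelized attention. Take arbitrary queries and keys in $\mathbb R^p$, $p\ge2$, and perturb them by Gaussian noise of size $\tau\le1$. The error of a directional derivative exceeds $t$ times the leave-one-out forward error with probability at most $(16d^{7/2}\tau^{-2}/t)^p$. The bound requires no regularization and is independent of the sequence length, the token norms and the condition number. The tail index $p$ is exact, and the exponent of $\tau$ is the best one valid in all dimensions. In contrast, restoring the softmax normalization or removing the symmetrization produces derivatives with infinite mean absolute value.

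## 1 Introduction

Training a Transformer requires the derivatives of attention as well as its values. Skyformer (Chen et al., 2021) reduces the training cost in three steps. It replaces softmax by a Gaussian kernel matrix $C$, embeds $C$ in the positive semidefinite (PSD) kernel matrix of all queries and keys, and applies the Nyström method to the larger matrix. The resulting $\tilde C$ is provably close to $C$. The optimizer, however, receives $\partial\tilde C$, and the guarantee does not say whether this is close to $\partial C$.

There is a reason to expect that it is not. The landmarks are themselves queries and keys, so gradients pass through the inverse of their kernel matrix. The spectral decay that makes the Nyström method accurate also makes this matrix nearly singular. Chen et al. report exploding gradients when their construction is applied to softmax attention, and suggest that the cause is a large condition number, amplified by differentiating the inverse.

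We therefore ask: **does an accurate Skyformer forward pass give an accurate backward pass, however ill-conditioned the landmark matrix is?**

Without regularization no worst-case bound exists, since the approximation is discontinuous where two landmarks collide. We show that the answer is yes, up to a polynomial factor, once the input contains a small amount of noise. Our contributions are the following.

(1) We bound the gradient error of Skyformer by a polynomial multiple of its forward error. The main step is a Bernstein-type inequality for Gaussian process posteriors.

(2) We show that the derivatives of unregularized Skyformer have tail index exactly $p$, the head dimension. In particular, they have finite variance if and only if $p\ge3$.

(3) We show that the softmax variant and the unsymmetrized variant have tails of order at least $t^{-1/2}$ for every $p\ge2$. For the softmax variant the cause is a vanishing row sum, and no ridge removes it.

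## 2 Related Work

Guarantees for Nyström attention concern the forward pass. Chen et al. (2021) obtain a spectral norm bound by adapting Musco and Musco (2017). More recently, WildCat (Schröder and Mackey, 2026) gives guarantees for softmax attention with a Nyström-weighted coreset. Nyströmformer (Xiong et al., 2021) inverts a non-PSD query–key matrix. SOFT (Lu et al., 2022) uses a Gaussian kernel and studies sensitivity through the norm of the inverse landmark matrix.

Attention gradients have been approximated by algorithms designed for that purpose (Alman and Song, 2024; Haris, 2024; Gupta et al., 2025). These works do not differentiate through moving landmarks.

The closest results concern Nyström stability. Bucci, Nakatsukasa and Park (2025) prove rounding-error bounds free of the condition number, for the forward computation with locally maximum-volume landmarks and a truncated pseudoinverse. Terenin et al. (2024) control the condition number by separating the landmarks. For derivatives, the standard tool is the formula of Golub and Pereyra (1973), whose direct estimate contains the inverse square root of the smallest landmark eigenvalue. That factor can be $\exp(\Omega_p(d^{1/p}))$ in our model. To our knowledge, no polynomial bound on the derivative was known.

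Several ideas in our proofs are borrowed. The input model is the smoothed analysis of Spielman and Teng (2004), and the link between tail exponents and the codimension of singular inputs goes back to Demmel (1988). Gopakumar, Headrick and Spradlin (2001) study projections onto spans of coherent states, which are Gaussian features. They describe the direction-dependent limits at collisions, and our Lemma 7 is a variant of their trace identity. Lemma 10 combines the length formula of Edelman and Kostlan (1995) with the classical use of Rolle's theorem for exponential sums.

## 3 Preliminaries and notations

### 3.1 Revisiting Skyformer

Throughout, $p\ge2$. The *tokens* $x_1,\dots,x_{2n}\in\mathbb R^p$ are the rows of $Q/p^{1/4}$ followed by the rows of $K/p^{1/4}$. The lifted matrix has entries $\bar C_{ab}=\exp(-\|x_a-x_b\|^2/2)$, and $C$ is its query–key block. Entries are always indexed by tokens.

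Fix ridges $\gamma_i\ge0$. For $Y\subseteq[2n]$, write $\Lambda_Y=\operatorname{diag}(\gamma_i)_{i\in Y}$ and define
$$
E(Y)=\bar C-\bar C_{:,Y}(\bar C_{YY}+\Lambda_Y)^{-1}\bar C_{Y,:},\qquad \lambda(Y)=\|E(Y)\|,
$$
where $\|\cdot\|$ is the spectral norm and $E(\emptyset)=\bar C$. Given landmarks $L$ with $|L|\le d$, the Skyformer matrix $\tilde C$ is defined by letting $C-\tilde C$ be the query–key block of $E(L)$.

Zero ridges give the method analyzed by Chen et al., whose theorem bounds the *forward error* $\lambda(L)$. Adding $\gamma I$ to their sampled matrix corresponds to $\gamma_i=\gamma d/m_i$, where $m_i$ is the number of times token $i$ is drawn.

### 3.2 Feature space

Let $\mathcal F$ be the real Hilbert space of power series in $y\in\mathbb R^p$ with orthonormal basis $y^\alpha/\sqrt{\alpha!}$. The feature $\phi(x)=\exp(x\cdot y-\|x\|^2/2)$ satisfies $\langle f,\phi(x)\rangle=e^{-\|x\|^2/2}f(x)$. In $\mathcal H=\mathcal F\oplus\mathbb R^{2n}$, set
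$$
\phi_i=\phi(x_i)\oplus0,\qquad \psi_i=\phi(x_i)\oplus\sqrt{\gamma_i}\,e_i .
$$
Let $P_Y$ be the orthogonal projection onto $\operatorname{span}\{\psi_i:i\in Y\}$, and let $\Phi$ have columns $\phi_1,\dots,\phi_{2n}$. Computing inner products gives
$$
E(Y)=\Phi^*(I-P_Y)\Phi,\qquad s_j(Y):=\|(I-P_Y)\phi_j\|=\sqrt{E(Y)_{jj}}. \tag{1}
$$
Hence $\lambda(Y)\le2n$, and $\lambda(Y)$ does not increase as $Y$ grows.

Exponentials with distinct frequencies are linearly independent over the polynomials. So for distinct tokens, the inverses above exist and $s_j(Y)>0$ for $j\notin Y$.

### 3.3 Gradient evaluation

Fix a token $j$ and a unit vector $\nu$. We write $\partial$ for the derivative with respect to $x_j$ in direction $\nu$, with the index set $L$ held fixed as in backpropagation. The derivative of $\phi_i$ with respect to $x_i$ in direction $\nu$ is a unit vector, denoted $\dot\phi_i$.

For a value matrix $V$ and an upstream gradient $G$, the backpropagated derivative has error at most $\|GV^T\|_F\,\|\partial\tilde C-\partial C\|_F$. We study the last factor in the following model.

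**Definition 1 (Smoothed input).** The tokens are $\tau$-smoothed, for $0<\tau\le1$, if $x_a=\mu_a+\tau g_a$, where the $\mu_a$ are arbitrary and the $g_a$ are independent standard Gaussian vectors.

We treat $L$ and the ridges as fixed. By conditioning, our upper bounds cover any choice of them that is independent of the noise, including uniform sub-sampling. The tokens are almost surely distinct.

## 4 Analysis

### 4.1 Gradient error analysis of Skyformer

Our main result compares the gradient error with the forward error when the differentiated token is left out of the landmarks.

**Theorem 1.** For $\tau$-smoothed tokens, any ridges, any $L$ with $|L|\le d$, and all $j$, $\nu$ and $t>0$,
$$
\mathbb P\Big\{\|\partial\tilde C-\partial C\|_F>t\,\lambda(L\setminus\{j\})\Big\}\le\left(\frac{16\,d^{7/2}}{\tau^2\,t}\right)^{p}.
$$

At a further polynomial cost, the comparison holds with $\lambda(L)$ itself and for all derivatives at once.

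**Corollary 2.** In the same setting, let $0<\delta<1$. With probability at least $1-\delta$, for all $j$ and $\nu$,
$$
\|\partial\tilde C-\partial C\|_F\le\frac{12\sqrt{np}\;d^4}{\tau^3}\left(\frac{8n^2p}{\delta}\right)^{2/p}\lambda(L).
$$

Thus a forward guarantee such as $\lambda(L)\le\varepsilon\|C\|$ yields a backward guarantee that is still linear in $\varepsilon$. Both statements are proved in Appendix C from the next theorem, whose proof is in Appendix B.

**Theorem 3.** For $\tau$-smoothed tokens, any ridges, $|Y_0|\le d$, $j\notin Y_0$ and $t>0$,
$$
\mathbb P\left\{\frac{\|(I-P_{Y_0})\dot\phi_j\|}{\|(I-P_{Y_0})\phi_j\|}>t\right\}\le\left(\frac{8\,d^{7/2}}{\tau^2\,t}\right)^p.
$$

To interpret the ratio, observe a Gaussian process with Gaussian covariance at the tokens in $Y_0$, with noise variances $\gamma_i$. The numerator is the posterior standard deviation of its derivative at $x_j$, and the denominator is that of its value.

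The proof has two parts. Counting zeros along a line shows that a given landmark has sensitivity above $t$ with conditional probability $O(d/(\tau t))$, wherever the other tokens lie. This gives only tail index one. We then show that a large ratio forces $p$ successive events, each saying that another landmark is sensitive or that $x_j$ is close to an affine subspace. Their probability bounds multiply.

**Remark.** Smoothing does not make the landmark matrix well-conditioned. Take all $\mu_a=0$, $\tau=1/2$ and $|L|=d>\binom{p+k-1}{p}$. By dimension counting, there is a unit vector $c$ for which $\sum_{i\in L}c_i\phi(x_i)$ has no terms of degree below $k$. Hence $\lambda_{\min}(\bar C_{LL})\le\sum_{i\in L}\|x_i\|^{2k}/k!$, which has mean at most $d\,2^{-k}(k+1)^p$. For fixed $p$ and $d\to\infty$, it follows that $\lambda_{\min}(\bar C_{LL})\le\exp(-c_pd^{1/p})$ with probability tending to one.

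### 4.2 Sharpness

The exponents of $t$ and $\tau$ are already forced by a single entry. The proof is in Appendix D.

**Theorem 4.** Let the tokens be $\tau$-smoothed and the ridges zero. Let $j\in L$, and let $a$ be a query and $b$ a key, both outside $L$.

(a) If $|L|\ge2$, then for all centers, $\tau$ and $\nu$,
$$\liminf_{t\to\infty}\;t^p\,\mathbb P\{|\partial\tilde C_{ab}|>t\}>0 .$$

(b) Suppose $|L|=p+1$, $\mu_i=0$ for $i\in L$, and $\mu_a=\mu_b=\nu$. There is $c_p>0$ such that $\mathbb P\{|\partial\tilde C_{ab}|>c_p\tau^{-2}\}\ge c_p\tau$ for all small $\tau$.

Here $\partial C_{ab}=0$ and $\lambda\le2n$. By Theorem 1 and part (a), for $s>0$ the moment $\mathbb E|\partial\tilde C_{ab}|^s$ is finite exactly when $s<p$. By part (b), replacing $\tau^2$ with $\tau^\alpha$ in Theorem 1 requires $\alpha\ge2-1/p$, whatever the dependence on $d$ and $p$.

### 4.3 Softmax and unsymmetrized variants

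We next remove each of the two ingredients of Skyformer.

The *softmax variant* applies the lifted Nyström method to the kernel $\exp(x\cdot x')$. It takes the query–key block $\tilde A$ and returns $\operatorname{diag}(\tilde A\mathbf 1)^{-1}\tilde A$.

The *unsymmetrized variant* chooses query landmarks $L_Q$ and key landmarks $L_K$, and returns $C_{:,L_K}(C_{L_Q,L_K})^{-1}C_{L_Q,:}$.

**Theorem 5.** Let the tokens be $\tau$-smoothed. Let $a$ be a query and $b$ a key, neither a landmark. Let $F$ be the $(a,b)$ entry of either

(a) the softmax variant, with $|L|\ge2$, arbitrary ridges, and $j\ne b$ a key outside $L$; or

(b) the unsymmetrized variant, with $|L_Q|=|L_K|\ge2$ and $j\in L_Q$.

Then, for all centers, $\tau$ and $\nu$,
$$\liminf_{t\to\infty}\;t^{1/2}\,\mathbb P\{|\partial F|>t\}>0.$$
In particular, $\mathbb E|\partial F|^{1/2}=\infty$.

The proof is in Appendix E.

**Remark.** With zero ridges, the diagonal scalings of the landmarks cancel, so that
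$$\tilde A_{ab}=e^{\|x_a\|^2/2}\,\tilde C_{ab}\,e^{\|x_b\|^2/2}.$$
Before normalization, the softmax variant therefore has the same singularities as Skyformer. The poles in part (a) come from dividing by the row sum, and they are reached while the landmark matrix stays fixed. This mechanism for exploding gradients differs from the one suggested by Chen et al.

**Limitations.** We assume exact arithmetic and exact inverses, so truncated inverse iterations are not covered. Landmark rules that depend on the noise are also not covered. The factor $d^{7/2}$ is too large to give useful numerical values at typical model sizes. Theorem 5 is asymptotic in $t$ and does not identify the cause of any particular training failure.

## 5 Conclusions and future work

On smoothed inputs, Skyformer approximates the gradient of kernelized attention to within a polynomial multiple of its forward error, even when its landmark matrix is nearly singular. Without a ridge, the tail index of its derivatives is the head dimension. Both the symmetrization and the absence of row normalization are needed for this behavior.

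The optimal power of $d$ remains open. Other natural questions concern adaptive landmarks and other kernels, since our argument uses a commutation relation specific to Gaussian features.

## A Useful facts

We use one standard result on Gaussian processes.

**Lemma 6 (Rice formula; Azaïs and Wschebor, 2009, Chapter 3).** Let $X$ be a centered Gaussian process on a compact interval $\mathcal I$, with $C^1$ paths and everywhere positive variance. Its expected number of zeros is
$$\frac1\pi\int_{\mathcal I}\sqrt{\frac{\operatorname{Var}(X'(t)\mid X(t))}{\operatorname{Var}X(t)}}\,dt.$$

Let $\xi$ be the isonormal Gaussian process on a Hilbert space, so that $\mathbb E\,\xi(f)\xi(g)=\langle f,g\rangle$. For $X(t)=\xi(f(t))$, the integrand is the angular speed
$$\omega(f)=\min_{c\in\mathbb R}\frac{\|f'-cf\|}{\|f\|}.$$

We also use the operators
$$
T_\nu=(\nu\cdot\nabla_y)\oplus\operatorname{diag}(\nu\cdot x_i),\qquad T_\nu^*=(\nu\cdot y)\oplus\operatorname{diag}(\nu\cdot x_i).
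$$
They are applied only to vectors whose $\mathcal F$-component is a finite sum of polynomials times exponentials of linear functions. They preserve this space and are mutually adjoint on it. Their commutator is $T_\nu T_\nu^*-T_\nu^*T_\nu=I\oplus0$. Therefore, for $B=T_\nu-c$ with $c\in\mathbb R$,
$$
\|B^*f\|^2\le\|Bf\|^2+\|f\|^2. \tag{2}
$$
Both $\phi_i$ and $\psi_i$ are eigenvectors of $T_\nu$ with eigenvalue $\nu\cdot x_i$, and
$$
\dot\phi_i=(T_\nu^*-\nu\cdot x_i)\phi_i=(T_\nu^*-\nu\cdot x_i)\psi_i. \tag{3}
$$

The next three lemmas are deterministic. They hold for all distinct tokens, all $Y$ and all $j$. We abbreviate $Y\setminus\{i\}$ to $Y\setminus i$.

**Lemma 7.** Let $r=(I-P_Y)\phi_j$ and $B=T_\nu-\nu\cdot x_j$. Then $\langle B^*r,r\rangle=0$ and $\|B^*r\|^2\le(|Y|+1)\|r\|^2$.

*Proof.* Assume $r\ne0$ and put $u=r/\|r\|$. The range $U$ of $P_Y$ is spanned by eigenvectors of $B$, so $BU\subseteq U$. Since $B\phi_j=0$, we also have $Br=-BP_Y\phi_j\in U$. As $r\perp U$, the first claim follows.

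Let $f_1,\dots,f_m$ be an orthonormal basis of $U$, where $m=|Y|$. By (2) and Bessel's inequality,
$$
m+\sum_k\|Bf_k\|^2\ge\sum_k\|B^*f_k\|^2\ge\sum_{k,l}\langle f_k,Bf_l\rangle^2+\sum_k\langle f_k,Bu\rangle^2=\sum_l\|Bf_l\|^2+\|Bu\|^2 .
$$
Hence $\|Bu\|^2\le m$, and (2) gives $\|B^*u\|^2\le m+1$. ∎

It follows that adding any number of landmarks on one hyperplane shrinks the residual by only a controlled factor.

**Lemma 8.** Let $W$ be a nonempty set of tokens whose affine hull is at distance $h>0$ from $x_j$. Then
$$
s_j(Y)^2\le\Big(1+\frac{|Y|+1}{h^2}\Big)\,s_j(Y\cup W)^2 .
$$

*Proof.* Let $\eta$ be the unit vector from $x_j$ toward the nearest point of the affine hull, so that $\eta\cdot(x_i-x_j)=h$ for $i\in W$. Take $r$ and $B$ as in Lemma 7 with direction $\eta$, and set $f=r-B^*r/h$. Then
$$
\langle f,\psi_i\rangle=\Big(1-\frac{\eta\cdot(x_i-x_j)}h\Big)\langle r,\psi_i\rangle=0\qquad(i\in Y\cup W),
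$$
and $\langle f,\phi_j\rangle=\|r\|^2$. Thus $\|r\|^2\le\|f\|\,s_j(Y\cup W)$. Lemma 7 gives $\|f\|^2\le(1+(|Y|+1)/h^2)\|r\|^2$, which proves the claim. ∎

Define the *sensitivity* of a landmark $i\in Y$ by
$$
M_i(Y)=\frac{\|(I-P_Y)\dot\phi_i\|}{\|(I-P_{Y\setminus i})\psi_i\|}.
$$
It depends only on the tokens in $Y$.

**Lemma 9.** If $Y\ne\emptyset$, then
$$\|(I-P_Y)\dot\phi_j\|\le\sum_{i\in Y}\big(M_i(Y)+2\big)\,s_j(Y\setminus i).$$

*Proof.* Take $r$ and $B$ as in Lemma 7, and write $\phi_j=r+\sum_{i\in Y}c_i\psi_i$. By (3), $B^*\phi_j=\dot\phi_j$, and $B^*\psi_i-\dot\phi_i$ is a multiple of $\psi_i$. Applying $(I-P_Y)B^*$ gives
$$
(I-P_Y)\dot\phi_j=(I-P_Y)B^*r+\sum_{i\in Y}c_i(I-P_Y)\dot\phi_i .
$$
The first term has norm at most $\sqrt{|Y|+1}\,s_j(Y)\le2\sum_{i\in Y}s_j(Y\setminus i)$.

For the other terms, the decomposition $(I-P_{Y\setminus i})\phi_j=r+c_i(I-P_{Y\setminus i})\psi_i$ is orthogonal. Hence $|c_i|\,\|(I-P_{Y\setminus i})\psi_i\|\le s_j(Y\setminus i)$, and the $i$-th term has norm at most $M_i(Y)\,s_j(Y\setminus i)$. ∎

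The last lemma controls the mean sensitivity.

**Lemma 10.** For $\tau$-smoothed tokens, $i\in Y$ and $|Y|\le d$, almost surely
$$\mathbb E\big[M_i(Y)+2\;\big|\;x_l,\ l\ne i\big]\le 4d/\tau .$$

*Proof.* Put $m=|Y|$ and write $x_i=x^\perp+t\nu$ with $x^\perp\perp\nu$. Condition also on $x^\perp$. Since $p\ge2$, this line almost surely avoids the other tokens. The curve $r(t)=(I-P_{Y\setminus i})\psi_i(t)$ then never vanishes. Its derivative is $(I-P_{Y\setminus i})\dot\phi_i$, and removing the component along $r$ leaves $(I-P_Y)\dot\phi_i$. Thus $M_i(Y)=\omega(r)$.

We first eliminate the projection. Let $c_l=\nu\cdot x_l$, and define
$$
\mathcal D=\prod_{l\in Y\setminus i}\Big(\frac{d}{dt}+t-c_l\Big),\qquad \chi(z)=\prod_{l\in Y\setminus i}(z-c_l).
$$
The factors of $\mathcal D$ commute. The curve $P_{Y\setminus i}\psi_i(t)$ is a combination, with fixed vector coefficients, of the functions $\langle\psi_i(t),\psi_l\rangle\propto e^{-(t-c_l)^2/2}$. Each is annihilated by $\mathcal D$. Also $(\frac d{dt}+t-c)\phi(x_i)=(\nu\cdot y-c)\phi(x_i)$. Therefore
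$$
f(t):=\mathcal Dr(t)=\chi(\nu\cdot y)\,\phi(x_i)\ \oplus\ \sqrt{\gamma_i}\,(\mathcal D1)(t)\,e_i,
$$
where $\mathcal D1$ is a polynomial of degree $m-1$.

We next bound $\omega(f)$. The vectors $b_k(t)=(\nu\cdot y-t)^k\phi(x_i)/\sqrt{k!}$ are orthonormal, by the commutation relation and $(\nu\cdot\nabla_y-t)\phi(x_i)=0$. They satisfy
$$b_k'=\sqrt{k+1}\,b_{k+1}-\sqrt k\,b_{k-1}.$$
In the frame $b_0,\dots,b_{m-1},e_i$, the coordinates of $f$ are $\chi^{(k)}(t)/\sqrt{k!}$ and $\sqrt{\gamma_i}(\mathcal D1)(t)$. They form a polynomial curve $v(t)\in\mathbb R^{m+1}$ of degree at most $m-1$. It never vanishes, because the coordinate with $k=m-1$ is a nonzero constant.

Differentiating the frame contributes a vector of norm at most $2\sqrt m\,\|v\|$ to $f'$, so $\omega(f)\le\omega(v)+2\sqrt m$. A nonzero linear combination of the coordinates of $v$ has at most $m-1$ zeros. Lemma 6 thus gives $\int_{\mathcal I}\omega(v)\le\pi(m-1)$ for every compact interval $\mathcal I$.

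Finally we compare $r$ with $f$. With $r_k=(I-P_{Y\setminus i})b_k(0)$, we have
$$\xi(r(t))=e^{-t^2/2}\sum_{k\ge0}\xi(r_k)\frac{t^k}{\sqrt{k!}}+\sqrt{\gamma_i}\,\xi(e_i).$$
Since $\|r_k\|\le1$, the series is almost surely entire, and $\mathcal D\,\xi(r)=\xi(f)$. Each factor of $\mathcal D$ has the form $e^{-(t-c)^2/2}\frac d{dt}e^{(t-c)^2/2}$. By Rolle's theorem, $\xi(r)$ has at most $m-1$ more zeros in $\mathcal I$ than $\xi(f)$. Lemma 6 now yields
$$
\int_{\mathcal I}M_i(Y)\,dt\le\pi(m-1)+\int_{\mathcal I}\omega(f)\,dt\le2\pi(m-1)+2\sqrt m\,|\mathcal I| .
$$
The density of $t$ has maximum $1/(\sqrt{2\pi}\,\tau)$, and its superlevel sets are intervals. Integrating the last bound over the levels shows that the conditional mean of $M_i(Y)+2$ is at most
$$\frac{\sqrt{2\pi}\,(d-1)}{\tau}+2\sqrt d+2\le\frac{3(d-1)+(d+1)+2}{\tau}=\frac{4d}\tau. \qquad∎$$

## B Proof of Theorem 3

*Proof.* Let $R$ be the ratio in the theorem. If $Y_0=\emptyset$, then $R=1$ and the bound is trivial, so assume $Y_0\ne\emptyset$.

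For nonempty $W\subseteq Y_0$ with $|W|\le p$, let $h(W)$ be the distance from $x_j$ to the affine hull of the tokens in $W$. It is almost surely positive. Put $\Gamma(W)=\sqrt{1+d/h(W)^2}$.

Let $W\subsetneq Y_0$ have fewer than $p$ elements, possibly none, and put $Y=Y_0\setminus W$. The numerator of $R$ is at most $\|(I-P_Y)\dot\phi_j\|$. For $i\in Y$, Lemma 8 gives $s_j(Y\setminus i)\le\Gamma(W\cup\{i\})\,s_j(Y_0)$. Lemma 9 therefore implies
$$
R\le\sum_{i\in Y_0\setminus W}\big(M_i(Y_0\setminus W)+2\big)\,\Gamma(W\cup\{i\}). \tag{4}
$$
If $|Y_0|<p$, Lemma 8 with $Y=\emptyset$ also gives
$$
R\le1/s_j(Y_0)\le\Gamma(Y_0). \tag{5}
$$

**Extracting $p$ events.** Let $\ell=\min(p,|Y_0|)$. For a sequence of distinct indices $i_1,\dots,i_\ell\in Y_0$, set $W_0=\emptyset$ and
$$
W_k=\{i_1,\dots,i_k\},\qquad X_k=M_{i_k}(Y_0\setminus W_{k-1})+2\qquad(1\le k\le\ell).
$$
For $\ell<k\le p$, set $W_k=Y_0$ and $X_k=1$.

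Suppose $R>t$. Choose $i_1,\dots,i_\ell$ in turn, letting $i_k$ index a largest term of (4) with $W=W_{k-1}$. Using (5) for $k>\ell$, this sequence satisfies
$$
X_k\,\Gamma(W_k)>t/d\qquad\text{for all }k=1,\dots,p. \tag{6}
$$
There are at most $d^p$ sequences, so it suffices to bound the probability of (6) for a fixed one.

**Integrating over $x_j$.** Condition on all other tokens. This fixes the $X_k$ and the affine hulls. The hull of $W_k$ has dimension at most $k-1$. We can therefore choose orthonormal vectors $\eta_p,\eta_{p-1},\dots,\eta_1$, in this order, with $\eta_k$ normal to the hull of $W_k$. Indeed, $\eta_k$ is subject to at most $(k-1)+(p-k)=p-1$ linear constraints.

The variables $Z_k=\eta_k\cdot(x_j-x_{i_1})$ are conditionally independent Gaussians of variance $\tau^2$, and $h(W_k)\ge|Z_k|$. For every $\theta>0$,
$$
\mathbb P\Big\{\sqrt{1+d/Z_k^2}>\theta\Big\}\le\frac{2\sqrt d}{\tau\theta}.
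$$
This is trivial for $\theta\le2$. For $\theta>2$, the event forces $|Z_k|<2\sqrt d/\theta$, and the density of $Z_k$ is at most $1/(2\tau)$. Taking $\theta=t/(dX_k)$, the conditional probability of (6) is at most
$$\Big(\frac{2d^{3/2}}{\tau t}\Big)^p\prod_{k=1}^pX_k .$$

**Integrating over the landmarks.** The variable $X_k$ does not depend on $x_{i_1},\dots,x_{i_{k-1}}$. Integrate over $x_{i_1},x_{i_2},\dots,x_{i_\ell}$ in this order, applying Lemma 10 each time. This gives $\mathbb E\prod_kX_k\le(4d/\tau)^p$. The union bound over sequences yields
$$
\mathbb P\{R>t\}\le d^p\Big(\frac{2d^{3/2}}{\tau t}\Big)^p\Big(\frac{4d}\tau\Big)^p=\Big(\frac{8d^{7/2}}{\tau^2t}\Big)^p. \qquad∎
$$

## C Proof of Theorem 1 and Corollary 2

*Proof.* Put $Y=L\setminus j$ and $s=s_j(Y)$, and let $R$ be the ratio in Theorem 3 for $Y_0=Y$. By (1), the vector $v=\Phi^*(I-P_L)\dot\phi_j$ satisfies $\|v\|\le\sqrt{\lambda(L)}\,Rs$. We claim that
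$$\partial E(L)=wv^T+vw^T$$
for a suitable $w$. If $j\notin L$, this holds with $w=e_j$, because $\partial\Phi=\dot\phi_je_j^T$.

If $j\in L$, let $r=(I-P_Y)\psi_j$ and $u=r/\|r\|$. Then
$$\|r\|^2=s^2+\gamma_j,\qquad P_L=P_Y+uu^*,\qquad \partial u=(I-P_L)\dot\phi_j/\|r\|.$$
Differentiating (1) proves the claim with $w=e_j-\Phi^*u/\|r\|$. In this case we also have
$$
E(Y)=E(L)+(\Phi^*u)(\Phi^*u)^T. \tag{7}
$$

Split $v$ and $w$ into their query and key parts. The query–key block of $\partial E(L)$ has Frobenius norm at most $\|w_Q\|\|v_K\|+\|v_Q\|\|w_K\|\le\|w\|\|v\|$. Hence
$$
\|\partial\tilde C-\partial C\|_F\le R\sqrt{\lambda(L)}\cdot s\|w\|. \tag{8}
$$
We have $s^2\le\lambda(Y)$, and for $j\in L$ equation (7) gives $\|\Phi^*u\|^2\le\lambda(Y)$. Thus $s\|w\|\le2\sqrt{\lambda(Y)}$, and (8) is at most $2R\,\lambda(Y)$. Theorem 1 now follows from Theorem 3.

For the corollary, we show that
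$$
s^2\|w\|^2\le\lambda(L)\Big(1+\sum_{b\ne j}\frac d{\|x_b-x_j\|^2}\Big). \tag{9}
$$
This is immediate if $j\notin L$. If $j\in L$, then $(\Phi^*u)_j=s^2/\|r\|$, so $w_j=\gamma_j/(s^2+\gamma_j)\in[0,1]$. By (7), $s^2w_j^2\le s^2w_j=E(L)_{jj}$. For $b\ne j$, equation (7) and Lemma 8, applied to token $b$ with $W=\{j\}$, give
$$
s^2w_b^2\le s_b(Y)^2-s_b(L)^2\le\frac d{\|x_b-x_j\|^2}\,E(L)_{bb}.
$$
Summing proves (9).

Let $\theta=(8n^2p/\delta)^{1/p}$. By Theorem 3 and a union bound, with probability at least $1-\delta/2$ we have $R\le8d^{7/2}\theta/\tau^2$ for all $j$ and all coordinate directions. Since $\dot\phi_j$ is linear in $\nu$, on this event $R\le8\sqrt p\,d^{7/2}\theta/\tau^2$ for all unit $\nu$.

Two given tokens are within distance $\tau/\theta$ with probability at most $\theta^{-p}$. So with probability at least $1-\delta/2$ no pair is, and the bracket in (9) is at most $2nd\,\theta^2/\tau^2$. Substituting both bounds in (8) and using $8\sqrt2<12$ completes the proof. ∎

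## D Proof of Theorem 4

*Proof.* The ridges are zero, so we work in $\mathcal F$, where $\tilde C_{ab}=\langle\phi_a,P_L\phi_b\rangle$.

(a) Fix all tokens other than $x_j$. Choose $i\in Y=L\setminus j$ and write $x_j=x_i+z$. Then
$$
\tilde C_{ab}=\langle\phi_a,P_Y\phi_b\rangle+H(r(z)),
$$
where
$$
r(z)=(I-P_Y)\phi(x_i+z),\qquad H(f)=\frac{\langle\phi_a,f\rangle\langle\phi_b,f\rangle}{\|f\|^2}.
$$
The map $r$ is smooth and $r(0)=0$. Its differential at zero is $Jz=(I-P_Y)[(z\cdot y)\phi(x_i)]$, which is injective by the linear independence noted in Section 3.2.

The function $J\nu$ is entire, nonzero and independent of $x_a,x_b$. So for almost every $x_a,x_b$ we have $H(J\nu)\ne0$. Since $p\ge2$, there is $z_0\ne0$ with $\langle\phi_a,Jz_0\rangle=0$, and $z_0$ cannot be parallel to $\nu$.

The function $H\circ J$ is homogeneous of degree zero. Along the line $z_0+s\nu$ it equals $0$ at $s=0$ and tends to $H(J\nu)\ne0$ as $s\to\infty$. Its derivative in direction $\nu$ is therefore nonzero somewhere, and is homogeneous of degree $-1$. As $z\to0$, uniformly in the direction of $z$,
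$$
\|z\|\,\partial\tilde C_{ab}=DH\big(r(z)/\|z\|\big)[\partial r(z)]=DH\big(Jz/\|z\|\big)[J\nu]+O(\|z\|).
$$
Hence, for some $c>0$, we have $|\partial\tilde C_{ab}|\ge c/\|z\|$ for all small $z$ in an open cone. The part of the cone with $\|z\|<c/t$ has probability of order $t^{-p}$. The conditional lower limit is thus almost surely positive, and Fatou's lemma proves (a).

(b) Label the other landmarks $1,\dots,p$. Parametrize the noise of token $j$ as
$$g_j=\sum_{i=1}^p\beta_ig_i+\tau\theta\nu,\qquad\sum_i\beta_i=1.$$
Consider the base point at which $g_1,\dots,g_p$ are the vertices of a nondegenerate simplex in $\nu^\perp$ with centroid zero, $\beta_i=1/p$, and $g_a=g_b=0$.

The range of $P_L$ is spanned by
$$
e^{\tau g_1\cdot y},\qquad\frac{e^{\tau g_i\cdot y}-e^{\tau g_1\cdot y}}\tau\quad(2\le i\le p),\qquad\frac{e^{\tau g_j\cdot y}-\sum_i\beta_ie^{\tau g_i\cdot y}}{\tau^2}.
$$
These vectors extend analytically in all parameters to $\tau=0$. At $\tau=0$ and the base point, they equal
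$$1,\qquad(g_i-g_1)\cdot y,\qquad f_\theta=\theta\,\nu\cdot y-\frac1{2p}\sum_i(g_i\cdot y)^2.$$
The limits are linearly independent, so $\tilde C_{ab}$ extends analytically too.

The vector $f_\theta$ is orthogonal to the other limits. It satisfies $f_\theta(\nu)=\theta$ and $\|f_\theta\|^2=\theta^2+c_0$ with $c_0>0$. The limiting value of $\tilde C_{ab}$ is therefore
$$e^{-1}\Big(1+\frac{\theta^2}{\theta^2+c_0}\Big).$$
Its $\theta$-derivative is nonzero at $\theta=1$. So for small $\tau$, the derivative $|\partial_\theta\tilde C_{ab}|$ is bounded below on a fixed neighborhood of the base point with $\theta=1$.

On a small such neighborhood, the Jacobian determinant of $(\beta,\theta)\mapsto g_j$ is of order $\tau$. The neighborhood thus has probability at least $c_p\tau$. Since $x_j=\tau g_j$, we have $\partial=\tau^{-2}\partial_\theta$, which proves (b). ∎

## E Proof of Theorem 5

*Proof.* In both cases $F=f/h$, with $f$ and $h$ real analytic near the configurations used below. It suffices to find a segment of configurations on which only $x_j$ moves, in direction $\nu$, such that $f$ never vanishes and $h$ has opposite signs at the endpoints.

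To see this, note that both properties persist under small translations of the segment in configuration space. On each translate, $F$ has a pole at some interior point $s_0$, so $|\partial F|\ge c|s-s_0|^{-2}$ nearby. The length of $\{|\partial F|>t\}$ on that translate, multiplied by $t^{1/2}$, thus has a positive lower limit. The Gaussian density is bounded below near the segment. Fubini's theorem and Fatou's lemma then give the claim.

(a) Place the landmarks at distinct points of the unit sphere. Let
$$v(x)=(e^{x\cdot x_i})_{i\in L},\qquad G=\big((e^{x_i\cdot x_l})_{i,l\in L}+\Lambda_L\big)^{-1}.$$
The matrix $G^{-1}$ is positive definite with positive entries. Every column of $G$ has a positive diagonal entry and is orthogonal to some row of $G^{-1}$. It therefore also has a negative entry.

For $i\in L$, we have $e^{-\rho}v(\rho x_i)\to e_i$ as $\rho\to\infty$. So we can choose $x_a$ such that $c=Gv(x_a)$ has entries of both signs. By the same limit, the function $\varphi(x)=c^Tv(x)$ is unbounded both above and below.

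Choose $x_b$ with $\varphi(x_b)\ne0$, and fix the remaining tokens other than $x_j$. Then
$$F=\frac{\varphi(x_b)}{\varphi(x_j)+\text{const}}.$$
The denominator changes sign along some segment of positions of $x_j$. Rotating all tokens together leaves $F$ unchanged and aligns this segment with $\nu$.

(b) Take $h=\det C_{L_Q,L_K}$ and $f=C_{a,L_K}\operatorname{adj}(C_{L_Q,L_K})\,C_{L_Q,b}$. First suppose there are two landmarks on each side, and choose a unit vector $\nu'\perp\nu$. Put the key landmarks at $0$ and $\nu$. Put the query landmarks at $0$ and $x_j=\nu'+s\nu$, with $|s|\le1$. Set $x_a=\nu$ and $x_b=\nu'$. Up to positive factors,
$$
h=\det\begin{pmatrix}1&1\\1&e^s\end{pmatrix}=e^s-1,\qquad f=\begin{pmatrix}1&e\end{pmatrix}\begin{pmatrix}e^s&-1\\-1&1\end{pmatrix}\begin{pmatrix}1\\e\end{pmatrix}=e^s-2e+e^2>0 .
$$
This segment has the required properties.

With more landmarks, pair each remaining query landmark with a key landmark, and put each pair at a common point. As these points move far from the origin and from each other, $f$ and $h$ converge uniformly on the segment to their values in the two-landmark case. Both properties therefore hold once the points are far enough apart. ∎
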